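# How Much Width Is Sub-LayerNorm Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-LayerNorm (Sub-LN), the building block of Magneto, places a LayerNorm between the activation and the output projection of the feed-forward sublayer. We ask how much wider an ordinary Pre-LN sublayer must be to imitate it. Consider one feed-forward sublayer in dimension $d$ whose width, weights and inverse LayerNorm stabilizer are polynomial in $d$. For monotone Lipschitz activations, inputs uniform on the sphere, and root-mean-square error $1/d$, the answer is quasi-polynomial. Width $\exp((\log d)^{O(1)})$ always suffices, and width $\exp(\Omega(\log^2 d))$ can be necessary even with unbounded weights. Normalizing after the output projection, as Post-LN does, can raise the cost to $\exp(d^{\Omega(1)})$. Hence such Sub-LN sublayers cannot imitate all Post-LN sublayers. For every Lipschitz activation, including GELU, and every input distribution, width $\exp(O(\log^3 d))$ imitates Sub-LN if a $1/d$ fraction of the inputs may be discarded. Both upper bounds start from an identity that writes the inverse standard deviation as a mixture of indicators of boxes.

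| Sublayer to imitate | LayerNorm acts on | Pre-LN width needed in the worst case |
|---|---|---|
| Pre-LN | the input | $\mathrm{poly}(d)$ |
| **Sub-LN** | the input and the hidden activations | between $\exp(\Omega(\log^2 d))$ and $\exp(O(\log^{44} d))$ |
| Post-LN | the residual sum | at least $\exp(\Omega(d^{1/100}))$ |

*Table 1: One ReLU feed-forward sublayer with polynomial width and weights and a fixed stabilizer. Inputs are uniform on the sphere, and the root-mean-square error is $1/d$.*

## 1 Introduction

Transformers for different modalities place their LayerNorms differently. Wang et al. (2022) proposed Magneto as one architecture to replace both Pre-LN and Post-LN. Its Sub-LN sublayers normalize twice, once at the input and once just before the output projection. NormFormer (Shleifer et al., 2021) has the same feed-forward sublayer. Wang et al. motivate the inner LayerNorm by expressivity, but their analysis concerns the size of the model update.

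Two facts about its expressivity are known. LayerNorm is a nonlinearity in its own right (Ni et al., 2024). Also, a few extra coordinates can hold its scale nearly constant, so a normalized network can imitate an unnormalized one (Ni et al., 2026). These facts leave open how much is gained.

One might expect an exponential gain. The inner LayerNorm applies a singular function to a sum over all neurons, which resembles a second hidden layer. A second hidden layer can be worth exponential width (Eldan and Shamir, 2016; Daniely, 2017; Safran and Shamir, 2017). The general methods for flattening two hidden layers into one (Safran et al., 2019; Venturi et al., 2022) have exponential cost when the Lipschitz constant or the inverse error is polynomial.

We show that the gain is much smaller, though still superpolynomial. For one polynomially bounded sublayer with a monotone activation and spherical inputs, the inner LayerNorm is worth a quasi-polynomial factor in width at error $1/d$. The cause is its position. Before the output projection, the variance is a sum of nonnegative terms that each involve two neurons. After the projection, it contains squares of signed sums, in which many neurons can cancel.

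The upper bound reduces to approximating polytopes with $m$ facets in Gaussian space. The polynomial approximation of Klivans et al. (2008), based on a surface area bound of Nazarov, uses $d^{O(\log m/\varepsilon^4)}$ terms for $L^2$ error $\varepsilon$. We need inverse-polynomial error, and we obtain a shallow network whose size is quasi-polynomial in $1/\varepsilon$ as well. A second upper bound covers all Lipschitz activations and all input distributions, with convergence in probability. It uses the probabilistic polynomials for OR of Beigel et al. (1991) and Tarui (1993).

The lower bound closest to ours is that of Safran et al. (2024) for the maximum function. It is polynomial in the inverse error and assumes exponentially bounded weights. Ours is superpolynomial at error $1/d$ and allows all weights. We prove it by a rank argument. A rank test for arbitrary ridge functions under product distributions appears in arXiv:2612.41251, and we give one for the sphere. Our Post-LN example is a depth separation of the familiar kind. Its role is to separate Post-LN from Sub-LN.

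## 2 TL;DR for Practitioners

The inner LayerNorm gives every neuron a veto. A strongly active neuron inflates the variance and suppresses the output, even if its own output weight is zero. So $k+2$ neurons can test whether $k$ linear conditions all hold. Theorem 3.4 shows that this test is expensive for Pre-LN.

Lemma 3.1 gives a converse. Up to a small error, every output of a bounded Sub-LN sublayer is a weighted sum of tests of this kind, each asking whether all activations lie in given intervals. This is what limits its power.

The results concern what one feed-forward sublayer can represent. They are asymptotic, with large constants, and they do not say what training finds. They do not cover the inner LayerNorm of attention, and they do not separate deep stacks.

## 3 Sub-LN: A Quasi-Polynomial Gain

### 3.1 Architecture: Three Placements of LayerNorm

The input $x$ of a feed-forward network is the output of a preceding LayerNorm. In coordinates on the mean-zero hyperplane, after a fixed rescaling, it lies in the ball $|x|\le\sqrt d$ of $\mathbb R^d$. Exact normalization of a standard Gaussian vector, the input assumed by Wang et al., makes it uniform on the sphere $\mathbb S=\{|x|=\sqrt d\}$.

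Let $h=\phi(W^1x+b^1)\in\mathbb R^m$, where $m$ is the width. Let $\bar h$ be the mean of its entries, and let $\varepsilon_0\in(0,1]$ be the stabilizer. Put

$$s(h)=\Big(\frac1m\sum_i(h_i-\bar h)^2+\varepsilon_0\Big)^{1/2},\qquad \mathrm{LN}(h)_j=\frac{h_j-\bar h}{s(h)}.$$

Learned gains and shifts are absorbed into the adjacent projections. We compare three maps into $\mathbb R^d$:

$$\begin{aligned}
\text{Pre-LN:}\quad&W^2h+b^2,\\
\text{Sub-LN:}\quad&W^2\,\mathrm{LN}(h)+b^2,\\
\text{Post-LN:}\quad&o\big/(|o|^2/d+\varepsilon_0)^{1/2},\qquad o=x+W^2h+b^2.
\end{aligned}$$

Pre-LN and Sub-LN add the same skip connection afterwards, so we omit it. Errors are measured by $\|f\|^2=\frac1d\,\mathbb E_{x\sim\mathbb S}|f(x)|^2$.

For $B\ge2$, a sublayer is **$B$-bounded** if its weights and biases are at most $B$ in absolute value, $\phi$ is $B$-Lipschitz, $|\phi(0)|\le B$, and $\varepsilon_0\ge1/B$. Throughout, $0<\varepsilon\le1/2$ and

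$$\ell=\log(mdB/\varepsilon).$$

The letters $c$ and $C$ denote positive absolute constants.

### 3.2 Expressivity: Derivation from a Mixture of Boxes

> **GOAL:** Given a Sub-LN sublayer $f$, find the smallest width of a Pre-LN sublayer $g$ with $\|f-g\|\le\varepsilon$.

**Sufficient width for Sub-LN.** We begin by removing the division.

**Lemma 3.1.** *Let $E_0,\dots,E_m$ be independent standard exponential variables. For every $h\in\mathbb R^m$,*

$$\frac1{s(h)}=\frac1{\pi\varepsilon_0}\int_{\mathbb R}\Pr\Big(|h_i-\mu|\le\sqrt{m\varepsilon_0E_i/E_0}\ \text{ for all } i\le m\Big)\,d\mu.\tag{1}$$

For fixed $\mu$ and $E_0,\dots,E_m$, the event says that $h$ lies in a box. If $\phi$ is monotone, it says that $x$ lies in a polytope. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$.

**Theorem 3.2.** *The indicator of any intersection of $m$ halfspaces is within $\varepsilon$ in $L^2(\gamma)$ of a one-hidden-layer ReLU network of width $\exp(C\log^{44}(md/\varepsilon))$.*

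The dependence on $\varepsilon$ is mild enough to integrate over the boxes and to pass from Gaussian space to the sphere.

**Theorem 3.3.** *Let $f$ be a $B$-bounded Sub-LN sublayer of width $m$.*

*(a) If $\phi$ is monotone, there is a ReLU Pre-LN sublayer $g$ of width at most $\exp(C\ell^{44})$ with $\|f-g\|\le\varepsilon$.*

*(b) Whether or not $\phi$ is monotone, for every distribution on the ball there is a ReLU Pre-LN sublayer $g$ of width at most $\exp(C\ell^3)$ with*
$$\Pr\big(\max_j|f_j(x)-g_j(x)|>\varepsilon\big)\le\varepsilon.$$

Part (b) does not imply part (a), because its network may be very large on the discarded inputs. Both constructions follow the same steps, which are carried out in Appendices A and B.

> **Removing the inner LayerNorm**
> 1. Use (1) to write each output as a signed mixture of indicators of boxes.
> 2. Replace each indicator by a mixture of plane waves with quasi-polynomial total weight.
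> 3. Sample the waves, and interpolate each one with ReLU units.

**Necessary width for Sub-LN.** No polynomial bound is possible in part (a). The next two theorems are proved in Appendix C and hold for every $\varepsilon_0\in(0,1]$.

**Theorem 3.4.** *There is an absolute $\varepsilon_*>0$ with the following property. Let $d$ be large, let $1/d\le\varepsilon\le\varepsilon_*$, and let $\phi$ be ReLU or GELU. There is a Sub-LN sublayer $f$, with width and weights at most $d$, such that every Pre-LN sublayer $g$ with $\|f-g\|\le\varepsilon$ has width at least*
$$d^{\,c\log(1/\varepsilon)}.$$
*Here $g$ may have any weights and any continuous activation.*

**Necessary width for Post-LN.** Moving the normalization past the output projection changes the answer.

**Theorem 3.5.** *For large $d$ there is a ReLU Post-LN sublayer $f$, with width at most $3d$ and weights at most $d$, that has the following properties.*

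*(a) Every Pre-LN sublayer within $1/d$ of $f$ has width at least $\exp(cd^{1/100})$, for any weights and any continuous activation.*

*(b) Every $B$-bounded Sub-LN sublayer of width $m$ with a monotone activation that is within $1/(2d)$ of $f$ satisfies $mB\ge\exp(d^c)$.*

*Both bounds persist if a linear map is added to the approximating sublayer.*

Part (b) follows from part (a) and Theorem 3.3(a), which together give $C\log^{44}(2d^2mB)\ge cd^{1/100}$.

## 4 Conclusion

For one polynomially bounded ReLU sublayer on the sphere, at error $1/d$, Sub-LN has a superpolynomial advantage over Pre-LN. That advantage is at most quasi-polynomial, and it does not suffice to imitate Post-LN. We have not determined the power of the logarithm, which lies between 2 and 44. For GELU we have proved the lower bound in mean square and the upper bound in probability. Its mean-square upper bound remains open.

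## Appendix A. Upper Bound for Arbitrary Inputs

In this appendix and in B.4, "poly" denotes a quantity bounded by $e^{C\ell}$.

### A.1 From LayerNorm to boxes

*Proof of Lemma 3.1.* Given $E_0$, the event in (1) has probability $\exp(-E_0\sum_i(h_i-\mu)^2/(m\varepsilon_0))$. Averaging over $E_0$ gives

$$\frac{\varepsilon_0}{\varepsilon_0+\frac1m\sum_i(h_i-\mu)^2}=\frac{\varepsilon_0}{s(h)^2+(\mu-\bar h)^2}.$$

The integral of this over $\mu$ is $\pi\varepsilon_0/s(h)$. ∎

Let $h\in[-H,H]^m$ and $T\ge2H$. Restricting (1) to $|\mu|\le T$ changes it by at most $3/T$. The numerator of LayerNorm is

$$h_j-\bar h=\int_{-H}^H\Big(\mathbf 1[h_j\ge\theta]-\frac1m\sum_i\mathbf 1[h_i\ge\theta]\Big)d\theta.$$

Intersecting a box with $\{h_i\ge\theta\}$ gives a box. So $\mathrm{LN}(h)_j$ is within $6H/T$ of a signed mixture of indicators of closed boxes, with total variation at most $3HT/\varepsilon_0$.

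In a $B$-bounded sublayer, $|h_i|\le H-1$ on the ball for some $H=\mathrm{poly}$. Each output coordinate is $\Phi(h)$ for a function $\Phi$ with Lipschitz constant poly, since LN is $\varepsilon_0^{-1/2}$-Lipschitz. Hence for every $\delta=1/\mathrm{poly}$ there is a signed measure $\nu$ on boxes with

$$\Big|\Phi(h)-\int\mathbf 1_R(h)\,d\nu(R)\Big|\le\delta\ \text{ on }[-H,H]^m,\qquad\|\nu\|_{\rm TV}\le\mathrm{poly}.\tag{2}$$

### A.2 From mixtures to networks

An *atom* is a function $\chi(\langle w,x\rangle)$ with $|w|=1$, $|\chi|\le1$ and $\chi$ 1-Lipschitz. An *$A$-mixture* is an integral of atoms against a signed measure of total variation at most $A$, where $A\ge1$.

For $g(x)=\int e^{i\langle\xi,x\rangle}d\lambda(\xi)$, put $\|g\|_{\mathcal B}=\int(1+|\xi|)\,d|\lambda|$. This norm is submultiplicative. A real $g$ with $\|g\|_{\mathcal B}\le A$ is an $A$-mixture, because $\cos(\langle\xi,x\rangle+\theta)/(1+|\xi|)$ is an atom. The following is Maurey's sampling argument, as used by Barron (1993).

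**Lemma A.1.** *Under $\gamma$, or under any distribution on the ball, an $A$-mixture is within $\varepsilon$ in $L^2$ of a ReLU network of width $C\sqrt d\,(A/\varepsilon)^4$.*

*Proof.* Sampling $\lceil4A^2/\varepsilon^2\rceil$ atoms gives expected squared error at most $\varepsilon^2/4$. Put $\eta=\varepsilon/(4A)$. Interpolate each profile $\chi$ linearly with mesh $\eta$ on $|t|\le\sqrt d+2/\eta$, and extend it by constants. This changes each atom by at most $2\eta$ in $L^2$. ∎

### A.3 Proof of Theorem 3.3(b)

Put $\delta=\varepsilon/(10d)$ and fix an output coordinate $\Phi(h(x))$.

*Rounding.* Round each $h_i$ down to a point $\tilde h_i$ of the grid $\eta(\mathbb Z+\theta)$. Take $\eta=1/\mathrm{poly}\le1$ so that this changes $\Phi$ by at most $\delta$. Call a value of $h_i$ *good* if its distance from the grid is at least $\eta\delta/(2m)$. By averaging over $\theta\in[0,1]$, we can fix $\theta$ so that all $h_i$ are good outside an event of probability $\delta$.

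*Sampling boxes.* Sample $K=\lceil\|\nu\|_{\rm TV}^2/\delta^3\rceil$ boxes from (2). By Chebyshev's inequality, some sample gives a sum $\sum_kc_k\mathbf 1_{R_k}(\tilde h)$ that is within $\delta$ of the integral outside an event of probability $\delta$. Here $\sum_k|c_k|\le\|\nu\|_{\rm TV}$.

*One box.* For $R=\prod_iI_i$, let $\beta_i=\mathbf 1[\tilde h_i\notin I_i]$. This is a function of the $i$-th preactivation. Two preactivations with good values of $h_i$ and different $\beta_i$ are at least $\eta\delta/(mB)$ apart. So on good inputs in the ball, $\beta_i$ agrees with a smooth function $\chi_i$ of the preactivation whose support and first three derivatives are bounded by poly. As a function of $x$, it has $\|\chi_i\|_{\mathcal B}\le\mathrm{poly}$.

Draw a set $S\subset[m]$ by choosing $j$ uniformly from $\{1,\dots,\lceil\log_2m\rceil+1\}$ and keeping each index with probability $2^{-j}$. If $\beta\ne0$, then $\sum_{i\in S}\beta_i=1$ with probability at least $c/\log(2m)$. For $J=\lceil C\log(2m)\log(K/\delta)\rceil$ independent sets, the identity

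$$\mathbf 1_R(\tilde h)=\prod_{j\le J}\Big(1-\sum_{i\in S_j}\beta_i\Big)$$

therefore fails with probability at most $\delta/K$. By averaging, we fix sets for which this holds over the input distribution. Substituting $\chi_i$ for $\beta_i$ gives a function of $\mathcal B$-norm at most $\mathrm{poly}^J\le\exp(C\ell^3)$.

Summing over the boxes, we obtain an $\exp(C\ell^3)$-mixture that is within $3\delta$ of $\Phi(h)$ outside an event of probability $3\delta$. Apply Lemma A.1 with error $\delta^{3/2}$, then Chebyshev's inequality, then a union bound over the $d$ outputs. ∎

## Appendix B. Upper Bound for Spherical Inputs

Norms $\|\cdot\|_2$ and inner products of functions refer to $L^2(\gamma)$. In B.1–B.3, fix a list of unit vectors $w_1,\dots,w_m$ that is closed under negation. A *cell* is a set

$$P(b)=\{x:\langle w_i,x\rangle\le b_i\text{ for all }i\},\qquad b\in\mathbb R^m.$$

Let $L\ge\log(2md)$ exceed a large absolute constant. For $S\subset[m]$, let $U_S$ be the span of $\{w_j:j\in S\}$. Let $w_i^S$ be the component of $w_i$ orthogonal to $U_S$, and put

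$$\omega_i^S=|w_i^S|+e^{-2L}.$$

We write $\Pi_U$ for orthogonal projection onto $U$.

The plan is to show that half of any cell of measure at least $e^{-L}$ stays away from the boundary, except in $O(L)$ directions. That half can be smoothed. The rest is a union of cells, so the procedure can be repeated.

### B.1 The core of a cell

We use three standard facts.

1. Among laws with a given mean and covariance, the Gaussian has the least relative entropy with respect to $\gamma$.
2. The measure $\gamma$ is log-concave, and so are the marginals of its restriction to a convex set (Prékopa, 1973).
3. A nonnegative variable with a log-concave density has standard deviation at most its mean (Barlow and Proschan, 1965).

**Lemma B.1.** *If $\gamma(P(b))\ge e^{-L}/2$, there are $v$ and $S$ with $|v|\le2\sqrt L$, $|S|\le5L$, and $b_i-\langle w_i,v\rangle\ge\omega_i^S/(20L)$ for all $i$.*

*Proof.* Let $v$ and $\Sigma$ be the mean and covariance of $\gamma$ conditioned on the cell. This law has relative entropy at most $L+1$. By fact 1, the eigenvalues $\lambda_j$ of $\Sigma$ satisfy

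$$|v|^2+\sum_j(\lambda_j-1-\log\lambda_j)\le2L+2.$$

Thus $|v|\le2\sqrt L$ and every $\lambda_j\ge e^{-4L}$. Also, the eigenvectors with $\lambda_j<1/4$ span a space $E$ of dimension at most $4L+4$. By facts 2 and 3,

$$r_i:=b_i-\langle w_i,v\rangle\ge(w_i^\top\Sigma w_i)^{1/2}\ge\max\{e^{-2L},\tfrac12\operatorname{dist}(w_i,E)\}.$$

So each $\tilde w_i=w_i/r_i$ is within distance 2 of $E$. Among the vectors $\Pi_E\tilde w_i$, choose a basis of their span with maximal volume, and let $S$ be its index set. By Cramer's rule, $\Pi_E\tilde w_i=\sum_{j\in S}c_j\Pi_E\tilde w_j$ with $|c_j|\le1$. Hence

$$|w_i^S|/r_i\le\Big|\tilde w_i-\sum_{j\in S}c_j\tilde w_j\Big|\le2(|S|+1)\le10L.$$

Averaging $r_i\ge|w_i^S|/(10L)$ with $r_i\ge e^{-2L}$ proves the claim. ∎

Next we pass from one interior point to half of the mass.

**Lemma B.2.** *If $\gamma(P(b))\ge e^{-L}$, there is $S$ with $|S|\le5L$ and $\gamma(P(b-L^{-8}\omega^S))\ge\frac12\gamma(P(b))$.*

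*Proof. Step 1: many nearby interior points.* Put $\tau=1/(200L^2)$ and $\rho=\sqrt{1-\tau^2}$. The set $Q_x=(P(b)-\rho x)/\tau$ is a cell, and $\mathbb E_{x\sim\gamma}\gamma(Q_x)=\gamma(P(b))$. So $\gamma(Q_x)\ge e^{-L}/2$ on a set of $x$ of measure at least $e^{-L}/2$. For these $x$, Lemma B.1 applied to $Q_x$ gives $v_x$ and $S_x$.

There are at most $(m+1)^{5L}\le e^{5L^2}$ sets of size at most $5L$. The bounds

$$|\langle w_i^S,x\rangle|\le5L|w_i^S|,\qquad|\Pi_{U_S}x|\le5L\tag{3}$$

hold for all these sets and all $i$, outside a set of measure at most $e^{5L^2}(2me^{-12L^2}+e^{-8L^2})\le e^{-L}/4$. By pigeonhole, there is a set $\Omega$ with $\gamma(\Omega)\ge e^{-6L^2}$ on which (3) holds and $S_x$ equals one fixed $S$.

Write $U=U_S$, $\omega=\omega^S$ and $t=\tau/(80L)$. For $x\in\Omega$ we have

$$\langle w_i,\rho x+\tau v_x\rangle\le b_i-4t\omega_i.\tag{4}$$

*Step 2: the interior has mass.* Put $\tau'=t/(2\sqrt L)$ and $\rho'=\sqrt{1-\tau'^2}$, so that $0\le\rho'-\rho\le\tau^2$. For $x\in\Omega$, let $p_x=\tau v_x-(\rho'-\rho)\Pi_Ux$. Then

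$$|p_x|\le3\tau\sqrt L=480L^2\tau',\qquad\rho'x+p_x=\rho x+\tau v_x+(\rho'-\rho)\Pi_{U^\perp}x.$$

Since $5L\tau^2=2t$, (3) and (4) give $\rho'x+p_x\in P(b-2t\omega)$.

Consider the symmetric set

$$K=\{g:\ |\langle w_i^S,g\rangle|\le2\sqrt L\,|w_i^S|\text{ for all }i,\ \ |\Pi_Ug|\le e^{-2L}\}.$$

Its two conditions are independent under $\gamma$. Their probabilities are at least $1/2$ and $(e^{-3L})^{5L}$, so $\gamma(K)\ge e^{-16L^2}$. On $K$ we have $\tau'|\langle w_i,g\rangle|\le t\omega_i$. Therefore $\rho'x+p_x+\tau'K\subset P(b-t\omega)$.

Symmetry and Jensen's inequality give $\gamma(a+K)\ge e^{-|a|^2/2}\gamma(K)$ for every $a$. For independent $x,G\sim\gamma$, the vector $\rho'x+\tau'G$ has law $\gamma$. Hence

$$\gamma(P(b-t\omega))\ge\gamma(\Omega)\inf_{x\in\Omega}\gamma(p_x/\tau'+K)\ge e^{-C_1L^4}$$

for an absolute constant $C_1$.

*Step 3: interpolation.* Log-concavity gives, for $0\le\theta\le1$,

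$$\gamma(P(b-\theta t\omega))\ge\gamma(P(b))^{1-\theta}e^{-C_1\theta L^4}.$$

Take $\theta=(\log2)/(C_1L^4)$. The right side is then at least $\gamma(P(b))/2$, and $\theta t=cL^{-7}\ge L^{-8}$. ∎

### B.2 Smoothing

**Lemma B.3.** *Let $U$ be a subspace of dimension $k\le5L$. Put $\alpha=L^{-9}$, $\beta=\alpha e^{-2L}$, and $Z=\beta\Pi_UG+\alpha\Pi_{U^\perp}G$ with $G\sim\gamma$. For every measurable $F:\mathbb R^d\to[0,1]$, the function $\psi(x)=\mathbb EF(x+Z)$ is within $e^{-L}$ in $L^2(\gamma)$ of an $\exp(L^{22})$-mixture.*

*Proof.* Write $x=(y,z)\in U\times U^\perp$ in orthonormal coordinates. First set $F=0$ wherever $\max_j|y_j|>L$. This changes $\psi$ by at most $(2ke^{-L^2/4})^{1/2}$ in $L^2$.

Let $H_\kappa$ be the orthonormal Hermite polynomials in $z$. Let $c_\kappa(y)$ be the Hermite coefficients of $z\mapsto F(y,\sqrt{1+\alpha^2}\,z)$, and put $\bar c_\kappa(y)=\mathbb E\,c_\kappa(y+\beta\Pi_UG)$. Mehler's formula and Parseval's identity give

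$$\psi(y,z)=\sum_\kappa(1+\alpha^2)^{-|\kappa|/2}\,\bar c_\kappa(y)H_\kappa(z),\qquad\sum_\kappa\bar c_\kappa(y)^2\le1.$$

Truncating at degree $D=\lceil L^{20}\rceil$ costs at most $e^{-L^2/4}$. At most $(d+1)^D$ terms remain. The monomial coefficients of each remaining $H_\kappa$ have absolute sum at most $D^D$. So the truncated series is a combination of functions $\bar c_\kappa(y)z^\lambda$ with $|\lambda|\le D$, whose coefficients have absolute sum at most $e^{2LD}$.

Fix a smooth compactly supported $\zeta_0$ with $\zeta_0(t)=t$ on $[-1,1]$ and $|\zeta_0(t)|\le|t|$ everywhere. Replace each $z_j$ by $D\zeta_0(z_j/D)$, which has $\mathcal B$-norm at most $CD$. By Hölder's inequality, each monomial changes in $L^2$ by at most

$$2\|z^\lambda\|_4\Pr\big(\max_j|z_j|>D\big)^{1/4}\le2(4D)^{D/2}(2de^{-D^2/2})^{1/4}.$$

The total change is at most $e^{-D^2/9}$. The three errors sum to less than $e^{-L}$.

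Finally, $|c_\kappa|\le1$ and $c_\kappa$ is supported in $[-L,L]^k$, so its Fourier transform is bounded by $(2L)^k$. Thus

$$\|\bar c_\kappa\|_{\mathcal B}\le(2L/\beta)^k(1+\sqrt k/\beta)\le e^{CL^2}.$$

Our approximation has $\mathcal B$-norm at most $e^{2LD+CL^2}(CD)^D\le\exp(L^{22})$. ∎

### B.3 Proof of Theorem 3.2

For $u\in L^2(\gamma)$, let $[u]$ be the supremum of $|\langle u,a\rangle|$ over atoms $a$.

**Lemma B.4.** *If $|\langle u,f\rangle|\le\varepsilon\|u\|_2+A[u]$ for all $u$, then $f$ is within $2\varepsilon$ of an $A$-mixture.*

*Proof.* Let $g$ be the nearest point to $f$ in the closure of the convex set of $A$-mixtures, and put $u=f-g$. Then $g$ maximizes $\langle u,\cdot\rangle$ on that set, so $\langle u,g\rangle=A[u]$. Hence $\|u\|_2^2=\langle u,f\rangle-A[u]\le\varepsilon\|u\|_2$. ∎

Fix $u$ with $\|u\|_2=1$, and put $\Delta=2\exp(L^{22})[u]+e^{-L/2}$. We ignore null sets. We claim that every cell $P=P(b)$ contains a disjoint union $P^*$ of at most $m$ cells with

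$$\gamma(P^*)\le\tfrac12\gamma(P),\qquad\langle u,\mathbf 1_P\rangle\le\langle u,\mathbf 1_{P^*}\rangle+\Delta.\tag{5}$$

If $\gamma(P)<e^{-L}$, take $P^*$ empty and use Cauchy–Schwarz. Otherwise take $S$ from Lemma B.2, put $\omega=\omega^S$, and take $Z$ from Lemma B.3 with $U=U_S$. The translate $P(b-\frac12L^{-8}\omega)-Z$ is a random cell $P(b')$. By Lemma B.3,

$$\mathbb E_Z\langle u,\mathbf 1_{P(b')}\rangle\le\exp(L^{22})[u]+e^{-L}.$$

The standard deviation of $\langle w_i,Z\rangle$ is at most $L^{-9}\omega_i$. So $b-L^{-8}\omega\le b'\le b$, except with probability at most $2me^{-L^2/8}\le e^{-L}$. Since $|\langle u,\mathbf 1_{P(b')}\rangle|\le1$ always, some $b'$ in this range has $\langle u,\mathbf 1_{P(b')}\rangle\le\Delta$.

For this $b'$, the set $P^*=P\setminus P(b')$ satisfies (5). Split it according to the first constraint of $P(b')$ that is violated. The pieces are cells because the list of normals is closed under negation. This proves the claim.

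Apply the claim to every remaining cell for $q$ rounds. This takes at most $m^q$ applications and leaves a set of measure at most $2^{-q}$. Hence

$$\langle u,\mathbf 1_P\rangle\le2^{-q/2}+m^q\Delta.$$

Take $q=\lceil2\log_2(2/\varepsilon)\rceil$ and $L=C\log^2(md/\varepsilon)$, so that $m^qe^{-L/2}\le\varepsilon/2$. Using also $-u$, and rescaling, we obtain for every $u$

$$|\langle u,\mathbf 1_P\rangle|\le\varepsilon\|u\|_2+\exp\big(C\log^{44}(md/\varepsilon)\big)[u].\tag{6}$$

Any intersection of $m$ halfspaces is an increasing limit of cells with $2m$ normals, so it also satisfies (6). Lemmas B.4 and A.1, applied with $\varepsilon/3$, finish the proof. ∎

### B.4 Proof of Theorem 3.3(a)

Clip $\phi$ to $[-H,H]$. It stays monotone, and the sublayer is unchanged on $\mathbb S$. An output coordinate $f$ is now defined on all of $\mathbb R^d$, with Lipschitz constant at most some $\Lambda=\mathrm{poly}\ge1$.

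The preimage of a box under $x\mapsto h(x)$ is an intersection of at most $2m$ halfspaces. Integrate (6), with error $\delta/(1+\|\nu\|_{\rm TV})$, against the measure in (2). This gives

$$|\langle u,f\rangle|\le2\delta\|u\|_2+\exp(C\ell^{44})[u].$$

By Lemmas B.4 and A.1, there is a ReLU network $g$ of width $\exp(C\ell^{44})$ with $\|f-g\|_2\le5\delta$.

Put $\eta=\varepsilon/(2\Lambda)$. For $X\sim\gamma$, the density of $|X|$ on $[\sqrt d,\sqrt d+1]$ is at least an absolute constant $c$. So for some radius $r\in[\sqrt d,\sqrt d+\eta]$, the mean of $(f-g)^2$ over the sphere of radius $r$ is at most $25\delta^2/(c\eta)$. Choose $\delta=1/\mathrm{poly}$ to make this at most $\varepsilon^2/4$.

Then $x\mapsto g(rx/\sqrt d)$ is within $\varepsilon/2+\Lambda\eta=\varepsilon$ of $f$ in $L^2(\mathbb S)$. Concatenate the networks for the $d$ outputs. ∎

## Appendix C. Lower Bounds for Spherical Inputs

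### C.1 Pre-LN

Let $d$ be large, $k=\lfloor d^{1/100}\rfloor$ and $n=k^{30}$. Split $x=(x',x'')$ into parts of dimensions $d'=\lfloor d/2\rfloor$ and $d-d'$. Let $y$ and $z$ be the first $k$ coordinates of $x'$ and $x''$.

View $F\in L^2(\gamma)$ as a kernel in $(x',x'')$, and let $e_R(F)$ be its $L^2$ distance from the kernels of rank at most $R$. Then $e_R(F)^2$ is the sum of its squared singular values after the first $R$.

An output of a Pre-LN sublayer of width $N$, with any linear map added, is a sum of $N+1$ ridge functions $\chi(\langle w,x\rangle)$.

**Lemma C.1.** *Let $F(y,z)$ be $k^{13}$-Lipschitz with $|F|\le2$. If $g$ is a sum of $N+1$ continuous ridge functions, then*
$$e_{(N+1)(n+1)}(F)\le\|F-g\|_{L^2(\mathbb S)}+2k^{-2}.$$

*Proof.* Put $\hat g(x)=g(\sqrt d\,x/|x|)$. Under $\gamma$ the radius and direction are independent, and $\mathbb E(|x|/\sqrt d-1)^2\le2/d$. Hence

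$$\|F-\hat g\|_2\le\|F-g\|_{L^2(\mathbb S)}+2k^{13}\sqrt{k/d}.\tag{7}$$

Let $\Pi'$ and $\Pi''$ project orthogonally onto the harmonic polynomials of degree at most $n$ in $x'$ and in $x''$. Put $\Pi=\Pi'\otimes\Pi''$.

*The kernel $\Pi\hat g$ has low rank.* Let $p(x')$ and $q(x'')$ be homogeneous harmonic polynomials of degrees $a$ and $b$. Their product is harmonic on $\mathbb R^d$. The Funk–Hecke formula gives

$$\mathbb E\big[\chi(\langle w,\sqrt d\,x/|x|\rangle)\,p(x')q(x'')\big]=c_{a+b}\,p(w')\,q(w''),$$

where $c_{a+b}$ depends on $p,q$ only through $a+b$. So the bilinear form of one ridge function depends on a harmonic polynomial in $x'$ only through the values at $w'$ of its $n+1$ homogeneous parts. Thus $\Pi\hat g$ has rank at most $(N+1)(n+1)$.

*The projection nearly preserves $F$.* Let $F_n$ be the Hermite truncation of $F$ at degree $n$. Then $\|F-F_n\|_2\le\|\nabla F\|_2/\sqrt n\le k^{-2}$.

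Let $\mathcal D$ be the Laplacian in $x'$. In $L^2(\gamma)$ we have $\partial_i^*=x_i-\partial_i$ and $[\partial_i,\partial_j^*]=\delta_{ij}$, so

$$\mathcal D\mathcal D^*=\mathcal D^*\mathcal D+4\sum_i\partial_i^*\partial_i+2d'\ \succeq\ 2d'.$$

As a map from polynomials of degree at most $n$ to those of degree at most $n-2$, the operator $\mathcal D$ therefore has all nonzero singular values at least $\sqrt{2d'}$. The polynomial $F_n$ involves only $k$ coordinates of $x'$, and $\|\partial_i^2F_n\|_2\le n\|F_n\|_2\le2n$. Hence

$$\|F_n-\Pi'F_n\|_2\le2kn/\sqrt{2d'}.$$

The same bound holds for $\Pi''$. So $\|F-\Pi F\|_2\le k^{-2}+4kn/\sqrt{2d'}$.

Now use $\|F-\Pi\hat g\|_2\le\|F-\Pi F\|_2+\|F-\hat g\|_2$, together with (7) and $d\ge k^{100}$. ∎

### C.2 Sub-LN

**Lemma C.2.** *Let $32\le\lambda\le\sqrt k$ and $p=\lambda/k$. Choose $t$ with $\gamma(y_1+z_1>t)=p$, and let $P=\{y_i+z_i\le t\text{ for all }i\le k\}$. If $R\le k^{\lambda/8}/4$, then $e_R(\mathbf 1_P)^2\ge e^{-2\lambda}/2$.*

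*Proof.* Consider the kernel $J=\mathbf 1[y_1+z_1>t]$. After conjugation to Lebesgue measure, it is bounded by $e^{-(y_1+z_1)^2/8}J$. Young's inequality gives $\|J\|_{\rm op}\le(4/t)e^{-t^2/8}$. Since $p\le k^{-1/2}$, we have $t\to\infty$ and $p\sim e^{-t^2/4}/(\sqrt\pi\,t)$. So $\|J\|_{\rm op}^2\le p/4$ for large $k$, and

$$e_1(1-J)^2\ge e_2(J)^2\ge p/2.$$

Let $\pi_1\ge\pi_2\ge\cdots$ be the squared singular values of $1-J$, divided by their sum $1-p$. We have just shown that $1-\pi_1\ge p/2$. Testing against constant functions gives $1-\pi_1\le p$.

The kernel $\mathbf 1_P$ is the $k$-th tensor power of $1-J$. Its normalized squared singular values are the point masses of $\pi^{\otimes k}$. Under this distribution, the number of indices different from 1 is binomial with mean at least $\lambda/2$. By Chebyshev's inequality, it is below $\lambda/4$ with probability at most $8/\lambda\le1/4$. Every other outcome has mass at most $p^{\lambda/4}\le k^{-\lambda/8}$.

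The $R$ largest masses therefore sum to at most $1/2$. This gives $e_R(\mathbf 1_P)^2\ge(1-p)^k/2\ge e^{-2\lambda}/2$. ∎

*Proof of Theorem 3.4.* First let $1/k\le\varepsilon\le\varepsilon_*$, and take $\lambda=\frac12\log(1/\varepsilon)$ in Lemma C.2. Use $m=k+2$ neurons:

$$h_1=1,\qquad h_2=0,\qquad h_{i+2}=\phi\big(k^9(y_i+z_i-t)\big).$$

With $s_0=s(1,0,\dots,0)$, let every output coordinate equal

$$F=s_0\big(\mathrm{LN}(h)_1-\mathrm{LN}(h)_2\big)=s_0/s(h).$$

All weights are at most $d$. We have

$$s_0^2\le\frac1m+\varepsilon_0,\qquad s(h)^2\ge\frac{(\max h-\min h)^2}{2m}+\varepsilon_0\ge\frac1{2m}+\varepsilon_0.$$

So $0\le F\le\sqrt2$. Since $s$ is $m^{-1/2}$-Lipschitz, $F$ is 2-Lipschitz in $(h_3,\dots,h_m)$. It is therefore $6k^9$-Lipschitz in $(y,z)$.

Both activations satisfy $\phi(r)\ge r/2$ for $r\ge0$ and $|\phi(r)|\le e^{-r^2/2}$ for $r\le0$. Outside a set of measure $k^{-4}$, all $|y_i+z_i-t|$ exceed $k^{-5}$. At such a point of $P$, we have $|F-1|\le2\sqrt k\,e^{-k^8/2}$. At such a point outside $P$, we have $\max h\ge k^4/2$, so $F\le k^{-2}$. Hence $\|F-\mathbf 1_P\|_2\le3k^{-2}$.

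Suppose a Pre-LN sublayer of width $N$ has error at most $\varepsilon$. Then so does one of its outputs, and Lemma C.1 gives

$$e_{(N+1)(n+1)}(\mathbf 1_P)\le\varepsilon+5k^{-2}\le2\varepsilon<\sqrt{\varepsilon/2}.$$

Lemma C.2 forces $(N+1)(n+1)>k^{\lambda/8}/4$. For small enough $\varepsilon_*$, it follows that $N\ge k^{\lambda/16}\ge d^{\,c\log(1/\varepsilon)}$.

For $1/d\le\varepsilon<1/k$, use the sublayer built for error $1/k$, and note that $\log k\ge c\log(1/\varepsilon)$. ∎

### C.3 Post-LN

*Proof of Theorem 3.5(a).* Let $I_j$ indicate that exactly $j$ of the numbers $y_i+z_i$ are positive. Then

$$\Psi=\sum_{j=0}^k(-1)^jI_j=\prod_{i\le k}\big(-\operatorname{sign}(y_i+z_i)\big).$$

The kernel $\operatorname{sign}(y_1+z_1)$ has $L^2$ norm 1 and does not have rank one. Its operator norm is therefore a constant $\theta<1$, and that of $\Psi$ is $\theta^k$. With $R=\lfloor\theta^{-2k}/(2k+2)\rfloor$,

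$$2^{-1/2}\le e_{(k+1)R}(\Psi)\le\sum_je_R(I_j).$$

Fix $j$ with $e_R(I_j)\ge1/(2k)$.

Put $\delta=k^{-6}$ and $\chi(r)=(r_+-(r-\delta)_+)/\delta$. Define

$$q=\sum_{i\le k}\chi(y_i+z_i)-j,\qquad F=(1+q^2/\delta^2)^{-1/2}.$$

The function $F$ is $k^{13}$-Lipschitz. It is within $\delta$ of $I_j$ unless some $y_i+z_i$ lies in $[0,\delta]$, so $\|F-I_j\|_2\le k^{-2}$.

Use $2d$ ReLU units to cancel the skip connection and $2k$ more to compute $q$. With weights at most $d$, we can make

$$o=\sqrt d\,\big(\sqrt{1+\varepsilon_0}\,q/\delta,\ 1,\ 0,\dots,0\big).$$

The second output of this Post-LN sublayer is $\sqrt{d/(1+\varepsilon_0)}\,F$.

A Pre-LN sublayer of width $N$ within $1/d$ of it thus gives a sum of $N+1$ ridge functions within $\sqrt2/d$ of $F$. By Lemma C.1,

$$e_{(N+1)(n+1)}(I_j)\le\sqrt2/d+3k^{-2}<1/(2k).$$

Hence $(N+1)(n+1)>R$, which gives $N\ge e^{ck}$. ∎
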